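# If the Meta-POMDP is the Question, How Far Off is MaxEnt RL?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the meta-POMDP of Eysenbach and Levine, an agent repeats episodes until it reproduces a hidden target trajectory. Maximum entropy reinforcement learning (MaxEnt RL) gives the best policy to repeat, but an agent with memory need not repeat one policy. We determine how much better such an agent can do. For every finite MDP and every irreducible Markov belief, the regret of MaxEnt RL exceeds the optimum by a factor $\Theta(T^\gamma)$, where $T$ is the horizon and

$$\gamma=\frac{\sigma_a^2}{2\sigma_a^2+4\sigma_e^2}.$$

Here $\sigma_a^2$ and $\sigma_e^2$ are the contributions of the actions and of the environment to the variance of a trajectory's log-probability. Every exponent in $[0,1/2]$ occurs. The optimal order is attained by tilting the MaxEnt policy in feedback on one running scalar. When all transitions have positive weight and $\sigma_e^2>0$, feedback is necessary: no schedule of rewards or temperatures across episodes improves on MaxEnt RL by more than a constant factor.

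## 1 Introduction

MaxEnt RL produces stochastic policies, although every fully observed MDP has a deterministic optimal policy. Eysenbach and Levine [6] explain this by finding problems in which randomness is needed. In their *meta-POMDP*, a target trajectory is drawn from a belief $p$ and hidden from the agent. The regret is the expected number of episodes needed to reproduce it. Repeating a policy $\pi$ has regret $\sum_\tau p(\tau)/\pi(\tau)$. If some Markov policy satisfies $\pi(\tau)\propto\sqrt{p(\tau)}$, then it minimizes this sum, and it solves a MaxEnt RL problem.

This argument compares MaxEnt RL only with agents that behave identically in every episode. Yet each failure is evidence about the target, and an optimal POMDP agent would use it. With deterministic dynamics, that agent tries the trajectories from most to least likely. With stochastic dynamics it cannot follow a list, because the environment chooses part of every trajectory. This leads to our question: *how far is MaxEnt RL from the true optimum of the meta-POMDP?*

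We answer it up to constant factors. The ratio of the two regrets is a power of the horizon, with an exponent determined by how much of the fluctuation in log-probability the agent controls (Theorem 4.2). In a two-state example that satisfies the square-root assumption of [6], the ratio is $\Theta(T^{1/6})$. The proof gives an explicit agent of optimal order, which stores none of its failed trajectories. We then show that, in noisy environments, solving a new MaxEnt RL problem before each episode does not close the gap (Theorem 5.1).

## 2 Preliminaries

We consider an MDP with finitely many states and actions, dynamics $P(s'\mid s,a)$, and a fixed initial state $s_0$. A trajectory is $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$. A *policy* may use the whole history of the current episode. A *Markov* policy uses only the current state and time. We write $\pi(\tau)$ for the probability of $\tau$ under $\pi$, including the transition probabilities. Any mixture of such trajectory laws is again the law of a policy, namely the one that plays the mixture's conditional action probabilities.

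An *agent* picks a policy before each episode, using everything it has seen. It learns only whether each episode matched the target. Until it succeeds, it behaves as it would if it were always told that it had failed. Let $\tau_1,\tau_2,\dots$ be its trajectories under that feedback, and let $N_\tau=\min\{k:\tau_k=\tau\}$. Its regret is

$$\sum_\tau p(\tau)\,\mathbb E[N_\tau].$$

Let $\mathrm{OPT}_T$ be the infimum over agents. Repeating one policy gives $\mathrm{Regret}(\pi)=\sum_\tau p(\tau)/\pi(\tau)$. Sums over trajectories run over the support of $p$.

We write $f\asymp g$ when $f/g$ lies between two positive constants. Constants may depend on $P$ and on the weights $K$ defined below, but never on $T$. Three lines of earlier work bear on our question.

**Guessing:** With deterministic dynamics, $\mathrm{OPT}_T$ is the guesswork of $p$ [9]. Arikan [1] showed that it is within a factor $1+\log M$ of $(\sum\sqrt p)^2$, where $M$ is the number of outcomes. Malone and Sullivan [8] found its exponential growth rate for Markov sources. Independent guesses from a tilted law attain the optimal exponential rate [4, 7, 13]. The factor $\sqrt T$ that our formula gives in this case follows from standard local limit estimates, and we do not claim it as new. These results assume that the guesser chooses its guess exactly.

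**Noisy guessing:** The closest model is that of Merhav [10], in which each guess passes through a memoryless channel. He finds the optimal exponential rate and attains it with randomized guesses. That guesser does not react to the noise within a guess, and exponential rates do not detect the polynomial gap studied here.

**History-dependent policies:** Memory is known to help in single-episode exploration [11]. For the best of $k$ episodes, Poiani, Bernasconi and Celli [12] exhibit a constant-factor advantage over Markov policies that may change between episodes. For the meta-POMDP, we obtain an unbounded advantage and determine its order for each instance.

## 3 What Can Memory Buy?

We study beliefs that have the same form at every horizon.

**Definition 3.1.** An *irreducible Markov belief* has the form

$$p(\tau)=\frac1{Z_T}\prod_{t=0}^{T-1}K(s_t,a_t,s_{t+1}).$$

The weights $K\ge0$ vanish wherever $P$ does, and every state can be reached from every state by a nonempty path of positive weight.

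One example is the trajectory law of a stationary demonstrator with an irreducible state chain. Another is $K=(\pi P)^2$ for such a policy $\pi$, which is the square-root case of [6].

The rest of this section is informal. Call $\log(1/\pi(\tau))$ the *surprisal* of $\tau$. A repeated policy finds a target of surprisal $y$ after about $e^y$ episodes. Around episode $e^y$, producing a much less surprising trajectory is wasteful, since it has probably been tried already. Producing a much more surprising one is premature. Surprisal fluctuates on the scale $\sqrt T$, so only about a fraction $1/\sqrt T$ of the effort is well spent.

An agent with a clock can steer its surprisal toward $y$. With deterministic dynamics, this recovers the whole factor $\sqrt T$. With stochastic dynamics, the environment keeps pushing the surprisal off course, and the agent must keep correcting it. Each correction also takes probability away from some possible targets. We will see that this trade-off leaves a fractional power of $\sqrt T$.

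## 4 Maximum Entropy RL and Agents with Memory

We first identify the MaxEnt policy and state the main result. We then reduce the meta-POMDP to single-episode control problems and solve them up to constant factors.

### 4.1 Regret of a Repeated Policy

For $v\ge0$, let

$$c_v(s,a)=\sum_{s':\,K(s,a,s')>0}\frac{K(s,a,s')}{P(s'\mid s,a)}\,v(s'),\qquad F(v)(s)=\Big(\sum_a\sqrt{c_v(s,a)}\Big)^2 .$$

Appendix A.1 shows that $F(v)=\Lambda v$ for some $\Lambda>0$ and some positive $v$, unique up to scale. Define a policy and a transition kernel by

$$\pi^\star(a\mid s)=\sqrt{\frac{c_v(s,a)}{\Lambda v(s)}},\qquad Q(s'\mid s,a)=\frac{K(s,a,s')\,v(s')}{P(s'\mid s,a)\,c_v(s,a)} .$$

We set $Q=0$ where $K=0$, and omit actions with $\pi^\star(a\mid s)=0$ from sums.

We call $\pi^\star$ the MaxEnt policy, since it solves MaxEnt RL with reward $\log\pi^\star(a\mid s)$. In the square-root case $K=(\pi P)^2$, we get $v\equiv1$, $\pi^\star=\pi$ and $Q=P$, so it is exactly the policy of [6].

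Let $\mu$ be the trajectory law of $\pi^\star$ under the dynamics $Q$. It has the same support as $p$. Put $R_T=\Lambda^T/Z_T$ and $L_\pi(\tau)=\pi(\tau)/\pi^\star(\tau)$.

**Lemma 4.1.** *We have*

$$p(\tau)\asymp R_T\,\pi^\star(\tau)\,\mu(\tau),\tag{1}$$

*and* $\mathrm{Regret}(\pi^\star)\asymp\inf_\pi\mathrm{Regret}(\pi)\asymp R_T$.

*Proof.* The definitions give $K=\Lambda(\pi^\star)^2PQ\,v(s)/v(s')$. Multiplying along $\tau$ gives (1). Hence $\mathrm{Regret}(\pi)\asymp R_T\,\mathbb E_\mu[1/L_\pi]$. The ratio $L_\pi$ involves only action probabilities, so $\mathbb E_\mu L_\pi\le1$. Jensen's inequality gives $\mathbb E_\mu[1/L_\pi]\ge1$, with equality at $\pi^\star$. ∎

Under $\mu$, the states form an irreducible chain. Let $\nu$ be its stationary law. For any function $f$ of the state, the Poisson equation

$$\chi(s)-\mathbb E_\mu[\chi(s')\mid s]=f(s)-\nu(f)$$

has a solution. Let $\ell(s,a,s')=-\log\big(\pi^\star(a\mid s)P(s'\mid s,a)\big)$, let $\bar\ell$ be its stationary mean, and let $b$ solve the Poisson equation for $f(s)=\mathbb E_\mu[\ell\mid s]$. Write

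$$\ell(s,a,s')-\bar\ell+b(s')-b(s)=\xi(s,a)+\eta(s,a,s'),\tag{2}$$

where $\xi$ is the conditional mean of the left side given $(s,a)$. Then $\mathbb E_\mu[\xi\mid s]=0$ and $\mathbb E_\mu[\eta\mid s,a]=0$. Thus $\xi$ is the change in forecast total surprisal caused by the action, and $\eta$ is the change caused by the transition. Define the stationary variances

$$\sigma_a^2=\mathbb E[\xi^2],\qquad \sigma_e^2=\mathbb E[\eta^2],\qquad\sigma^2=\sigma_a^2+\sigma_e^2 .$$

**Theorem 4.2.** *For every finite MDP and every irreducible Markov belief,*

$$\frac{\mathrm{Regret}(\pi^\star)}{\mathrm{OPT}_T}\asymp T^{\gamma},\qquad\gamma=\frac{\sigma_a^2}{2\sigma_a^2+4\sigma_e^2},$$

*where $\gamma=0$ if $\sigma^2=0$.*

### 4.2 Regret of an Agent with Memory

Our first step holds for arbitrary beliefs. For an integer $y$, define

$$\phi(w)=(4+|w|)^{-4},\qquad f_y(x)=x\,\phi(\log x-y),\qquad J_y(\pi)=\sum_\tau p(\tau)\,f_y\!\Big(\frac1{\pi(\tau)}\Big),$$

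with $f_y(\infty)=\infty$. Since $\log\phi$ is 1-Lipschitz, $f_y$ is nondecreasing. The cost $J_y$ is the regret of $\pi$, weighted toward targets whose surprisal under $\pi$ is near $y$.

**Lemma 4.3.** *For every finite MDP and every belief on its feasible trajectories,*

$$\mathrm{OPT}_T\asymp\sum_{y\in\mathbb Z}\ \inf_\pi J_y(\pi),$$

*with universal constants. Given policies $\pi_0,\pi_1,\dots$, the agent that runs $\pi_y$ for $\lceil e^y\rceil$ episodes in phase $y$ has regret at most $C\sum_{y\ge0}J_y(\pi_y)$.*

*Proof.* Phase $y+1$ is needed only if phase $y$ fails, so this agent satisfies

$$\mathbb E N_\tau\le1+\sum_{y\ge0}\lceil e^{y+1}\rceil\exp\big(-e^y\pi_y(\tau)\big).$$

With $x=1/\pi_y(\tau)$ and $w=\log x-y$,

$$e^y\exp(-e^y/x)=x\,e^{-w}\exp(-e^{-w})\le Cf_y(x).$$

The leading 1 is absorbed because $f_0(x)\ge4^{-4}$ for $x\ge1$. This proves the upper bound.

For the lower bound, take any agent with finite regret. Let

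$$\omega_y(x)=\frac1{x\,(2+|\log x-y|)^2}.$$

This function is nonincreasing on $(0,\infty)$ and has integral 1. Hence $\sum_{k\ge1}\omega_y(k)\le1$. Let $\bar\pi_y$ be the mixture of the laws of the episodes $\tau_k$ with weights $\omega_y(k)$, with any remaining weight on an arbitrary policy. Put $\bar N=\mathbb EN_\tau$. By Markov's inequality,

$$\bar\pi_y(\tau)\ge\mathbb E\,\omega_y(N_\tau)\ge\tfrac12\,\omega_y(2\bar N).$$

Set $z=\log(2\bar N)-y$. Monotonicity of $f_y$ gives

$$f_y\Big(\frac1{\bar\pi_y(\tau)}\Big)\le4\bar N(2+|z|)^2\,\phi\big(z+\log2+2\log(2+|z|)\big)\le\frac{C\bar N}{(2+|z|)^2}.$$

The sum over $y\in\mathbb Z$ is at most $C'\bar N$. Averaging over $\tau\sim p$ finishes the proof. ∎

### 4.3 Solving the Single-Episode Problems

Assume $\sigma^2>0$; Appendix A.4 treats the other case. Fix $y$ and a policy $\pi$. Let $\pi(\tau_{\le t})$ be the probability of the trajectory up to $s_t$. The policy can track its forecast excess surprisal

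$$w_t=\log\frac1{\pi(\tau_{\le t})}+(T-t)\bar\ell+b(s_t)-y .$$

Let $u_t$ be the log of the ratio of the probabilities that $\pi$ and $\pi^\star$ give to the action taken at time $t$. By (2),

$$w_{t+1}=w_t+\xi_t+\eta_t-u_t .$$

By (1) and the boundedness of $b$,

$$J_y(\pi)\asymp R_T\,\mathbb E_\mu\big[e^{-\sum_tu_t}\,\phi(w_T)\big].\tag{3}$$

The key fact is that a suitable power of the value function of (3) approximately solves the heat equation. Zariphopoulou [14] used such a power transformation for portfolio problems with unhedgeable risk. Define

$$\kappa=\frac{\sigma_a^2/2+\sigma_e^2}{\sigma^2}\in[\tfrac12,1],\qquad h_t(w)=\mathbb E\big[\phi(w+\sigma\sqrt t\,\zeta)^\kappa\big],\qquad Y_n=\frac1\kappa\log h_{n+n_0},$$

where $\zeta$ is standard normal and $n_0$ is a large constant. The policy for phase $y$ is

$$\pi_y(a\mid s_t,w_t)\ \propto\ \pi^\star(a\mid s_t)\exp\Big(\tfrac12\,Y'_{T-t-1}(w_t)\,\xi(s_t,a)\Big).\tag{4}$$

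Primes on $Y$ and $h$ denote derivatives in $w$. When the forecast surprisal is too high, (4) favors actions that lower it, and conversely. Feedback control of surprisal has been used for a different purpose in text generation [3].

Put $\varepsilon_n=\sqrt{\log(n+n_0)/(n+n_0)}$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.4.** *Uniformly in $w$ and $t\ge3$:*

1. $|\partial_w^j\log h_t(w)|\le C(\log t/t)^{j/2}$ *for* $1\le j\le4$.
2. $\sum_{y\in\mathbb Z}h_t(w-y)^{1/\kappa}\asymp t^{-\gamma}$.

*Also, $h_t^{1/\kappa}\asymp\phi$ for each fixed $t$.*

**Lemma 4.5.** *If $n_0$ is large enough, there are functions $U_n(s,w)\asymp e^{Y_n(w)}$ with the following property. For all $n\ge0$, $s$, $w$, and all real $(u_a)$ with $\sum_a\pi^\star(a\mid s)e^{u_a}\le1$,*

$$\mathbb E_\mu\big[e^{-u_a}\,U_n(s',w+\xi+\eta-u_a)\,\big|\,s\big]\ \ge\ e^{-C\varepsilon_n^3}\,U_{n+1}(s,w).$$

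*If $e^{u_a}\propto\exp(\frac12Y_n'(w)\xi(s,a))$ and the constraint is tight, then the left side is also at most $e^{C\varepsilon_n^3}U_{n+1}(s,w)$.*

*Proof of Theorem 4.2.* A policy that gives probability zero to a possible target has $J_y=\infty$. For any other policy, let

$$M_t=e^{-\sum_{i<t}u_i}\,U_{T-t}(s_t,w_t).$$

Lemma 4.5 gives $\mathbb E_\mu M_{t+1}\ge e^{-C\varepsilon_{T-t-1}^3}\mathbb E_\mu M_t$. Since $\sum_n\varepsilon_n^3<\infty$, every such policy has $\mathbb E_\mu M_T\ge cM_0$. In the same way, policy (4) has $\mathbb E_\mu M_T\le CM_0$. Now $U_0\asymp\phi$, so (3) gives, uniformly in $y$,

$$\inf_\pi J_y(\pi)\asymp J_y(\pi_y)\asymp R_T\,h_{T+n_0}\big(T\bar\ell+b(s_0)-y\big)^{1/\kappa}.$$

Summing over $y$ with Lemmas 4.3 and 4.4 yields $\mathrm{OPT}_T\asymp R_TT^{-\gamma}$. Lemma 4.1 completes the proof. ∎

The proof shows that running (4) in phases has regret $O(\mathrm{OPT}_T)$. Besides the current state and time, this agent needs only an episode counter and the scalar $w_t$. Polynomial exponents that depend on the available control also arise when a martingale is steered toward a point [2], in a different control model.

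### 4.4 A Simple Example

Let states and actions be bits. The next state is 0 with probability $q$, whatever the agent does. Let $\pi^\star$ choose action 0 with probability $\theta$, and let $p(\tau)\propto\pi^\star(\tau)^2$. Then $Q=P$ and we may take $b=0$, so

$$\sigma_a^2=\theta(1-\theta)\log^2\frac\theta{1-\theta},\qquad\sigma_e^2=q(1-q)\log^2\frac q{1-q}.$$

Varying $\theta$ and $q$ produces every $\gamma\in[0,1/2]$. Policy (4) becomes $\pi_y(a)\propto\pi^\star(a)^{1-Y'(w_t)/2}$, which is the MaxEnt policy with a temperature adjusted at each step.

For $\theta=q=2/3$, the target consists of $2T$ independent bits, each equal to 0 with probability $4/5$. The regrets are as follows, with the second row proved in the next section.

| Agent | Regret |
|---|---|
| MaxEnt RL | $(9/5)^{2T}$ |
| Best choice of a new Markov policy for each episode | $\Theta\big((9/5)^{2T}\big)$ |
| Optimal agent | $\Theta\big((9/5)^{2T}\,T^{-1/6}\big)$ |
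| Optimal agent, if it could also choose the states | $\Theta\big((9/5)^{2T}\,T^{-1/2}\big)$ |

## 5 Maximum Entropy RL and Reward Schedules

Policy (4) changes between episodes and also uses memory within an episode. One might hope that the first feature is enough. An agent could anneal its temperature, sample a reward, or revise its reward after each failure. For any reward of the form $r_t(s,a)$, MaxEnt RL returns a Markov policy. The following result therefore covers all of these schemes.

**Theorem 5.1.** *Suppose that $K(s,a,s')>0$ for all $(s,a,s')$ and that $\sigma_e^2>0$. Any agent that runs a Markov policy in each episode, chosen arbitrarily before that episode, has regret at least $c\cdot\mathrm{Regret}(\pi^\star)$. Hence the best such agent is worse than optimal by a factor $\Theta(T^\gamma)$.*

Some noise assumption is needed, since Markov policies can enumerate the trajectories of a deterministic MDP.

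Let $X(\tau)=-\log\pi^\star(\tau)$, and let $\mu^\pi=\mu L_\pi$ be the trajectory law of $\pi$ under the dynamics $Q$. The proof uses the fact that a Markov policy cannot concentrate $X$ while producing typical trajectories. We prove this in Appendix B.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, there are sets $G_T$ with $\mu(G_T)\to1$ such that, for every Markov policy $\pi$ and every $x$,*

$$\mu^\pi\big(G_T\cap\{x\le X<x+1\}\big)\le C/\sqrt T .$$

*Proof of Theorem 5.1.* Regret is always at least 1, so we may assume that $T$ is large. Draw $\tau\sim\mu$ independently of $\tau_1,\tau_2,\dots$. By (1), it suffices to show that $\mathbb E[e^{-X}N_\tau]\ge c$.

By (2), $X-T\bar\ell$ is within a constant of a sum of $T$ bounded martingale differences. Chebyshev's inequality gives a union $I$ of $O(\sqrt T)$ unit intervals with $\mu(G_T\cap\{X\in I\})\ge1/2$.

Fix one of these intervals $[x,x+1)$, and let $W=G_T\cap\{x\le X<x+1\}$. Let $\pi^{(k)}$ be the random policy of episode $k$. Since $\mu(\tau)\pi(\tau)=\mu^\pi(\tau)e^{-X(\tau)}$,

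$$\Pr(\tau_k=\tau,\ \tau\in W)\le e^{-x}\,\mathbb E\big[\mu^{\pi^{(k)}}(W)\big]\le Ce^{-x}/\sqrt T .$$

For $\lambda>0$, summing over $k\le\lambda e^{x+1}$ gives $\Pr(N_\tau\le\lambda e^X,\ \tau\in W)\le eC\lambda/\sqrt T$. The total over all intervals is $O(\lambda)$, which is at most $1/4$ for a small constant $\lambda$. Thus $e^{-X}N_\tau>\lambda$ with probability at least $1/4$. ∎

## 6 Discussion

MaxEnt RL attains the optimal exponential growth rate of regret in the meta-POMDP, but misses the optimum by a polynomial factor. That factor shrinks as the environment accounts for more of the variance in surprisal. In this sense, the justification of MaxEnt RL in [6] is strongest in noisy environments. Under the assumptions of Theorem 5.1, the remaining gap can be closed only by using memory within an episode.

Our results fix the MDP and let the horizon grow. We have not determined the leading constants, and those in the proof may be large. We also do not know whether the positivity assumption in Theorem 5.1 can be removed.

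## A Agents with Memory

### A.1 Why Does the Eigenvector Exist?

The map $F$ is continuous and homogeneous of degree one, and $F(v)(s)\ge\sum_{a,s'}K(s,a,s')v(s')$. By irreducibility, $F(v)\ne0$ on the probability simplex. Brouwer's theorem, applied to $F(v)/\|F(v)\|_1$, gives $F(v)=\Lambda v$ with $\Lambda>0$. If $v(s)=0$, then $v$ vanishes at every successor of $s$ under $K$, and hence everywhere. So $v$ is positive.

For uniqueness, take positive eigenvectors $v,\tilde v$ with $\Lambda\ge\tilde\Lambda$. Scale them so that $v\le\tilde v$, with equality at some state $s$. Then

$$\Lambda v(s)=F(v)(s)\le F(\tilde v)(s)=\tilde\Lambda v(s),$$

so equality holds throughout. The value $F(v)(s)$ is strictly increasing in $v(s')$ for each successor $s'$. Therefore $v=\tilde v$ at those successors, and by irreducibility everywhere.

### A.2 Proof of Lemma 4.4

The function $h_0=\phi^\kappa$ satisfies

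$$(1+|z|)^{-4}\le h_0(w+z)/h_0(w)\le(1+|z|)^4.$$

This gives $h_t\asymp h_0$ for each fixed $t$, and $h_t(w)\ge ct^{-2}h_0(w)$ for $t\ge3$.

Let $D=h_0(w+\sigma\sqrt t\,\zeta)/h_t(w)$. Then $\mathbb ED=1$ and $0\le D\le Ct^4(1+|\zeta|)^4$. Differentiating the Gaussian kernel gives

$$h_t^{(j)}(w)/h_t(w)=(\sigma\sqrt t)^{-j}\,\mathbb E[H_j(\zeta)D],$$

where $H_j$ is the Hermite polynomial of degree $j$. The event $\zeta^2\le16\log t$ contributes $O((\log t)^{j/2})$ to this expectation. On its complement, $1\le t^{-4}e^{\zeta^2/4}$. So for $j\le4$ the complement contributes at most $C\,\mathbb E[(1+|\zeta|)^8e^{\zeta^2/4}]=O(1)$.

The derivative $\partial_w^j\log h_t$ is a linear combination of products of the ratios $h_t^{(i)}/h_t$ whose orders sum to $j$. This proves part 1.

For part 2, note that $\gamma=\frac12(\frac1\kappa-1)$. Since $4\kappa\ge2$, the function $h_0$ is integrable and $\sup_w\sum_yh_0(w-y)<\infty$. Consequently $h_t\le Ct^{-1/2}$ and $\sum_yh_t(w-y)\le C$. Together these give $\sum_yh_t(w-y)^{1/\kappa}\le Ct^{-\gamma}$.

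Conversely, $h_0$ is bounded below on $[-1,1]$, so $h_t(z)\ge ct^{-1/2}$ for $|z|\le\sqrt t$. At least $\sqrt t$ terms of the sum lie in this range. They contribute at least $ct^{1/2-1/(2\kappa)}=ct^{-\gamma}$. ∎

### A.3 Proof of Lemma 4.5

Write $\varepsilon=\varepsilon_n$. All $O(\cdot)$ terms are uniform in $n$, $n_0\ge3$, $s$ and $w$. By Lemma 4.4, $Y_n^{(j)}=O(\varepsilon^j)$ for $1\le j\le4$. Taking $n_0$ large makes every $\varepsilon_n$ as small as needed.

**The functions $U_n$.** Let

$$\alpha_1(s)=\mathbb E_\mu\big[\tfrac12\xi^2+\tfrac12\eta^2\,\big|\,s\big],\qquad\alpha_2(s)=\mathbb E_\mu\big[\tfrac14\xi^2+\tfrac12\eta^2\,\big|\,s\big].$$

Their stationary means are $\bar\alpha_1=\sigma^2/2$ and $\bar\alpha_2=\kappa\sigma^2/2$. Let $\chi_i$ solve the Poisson equation for $\alpha_i$. Following the perturbed test function method [5], set

$$\log U_n(s,w)=Y_n(w)+\chi_1(s)Y_n''(w)+\chi_2(s)Y_n'(w)^2 .$$

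The added terms are $O(\varepsilon^2)$, so $U_n\asymp e^{Y_n}$.

Treating $n$ as a real variable, the heat equation $\partial_th=\frac{\sigma^2}2h''$ becomes

$$\partial_nY=\bar\alpha_1Y''+\bar\alpha_2(Y')^2 .$$

Differentiating this equation shows that $\partial_nY''$, $\partial_n(Y')^2$ and $\partial_n^2Y$ are $O(\varepsilon^4)$ on $[n,n+1]$. Write $\beta=Y_n'(w)$ and $Y''=Y_n''(w)$ from now on. Then

$$\log U_{n+1}(s,w)-Y_n(w)=\big(\bar\alpha_1+\chi_1(s)\big)Y''+\big(\bar\alpha_2+\chi_2(s)\big)\beta^2+O(\varepsilon^4).\tag{5}$$

**Averaging over the transition.** Define $g_a$ by

$$e^{g_a(u)}=e^{-Y_n(w)}\,\mathbb E_\mu\big[U_n(s',w+\xi+\eta-u)\,\big|\,s,a\big].$$

We have $\partial_w\log U_n=Y_n'+O(\varepsilon^3)$, and $-g_a'$ is a weighted average of values of this derivative. Hence $g_a'(u)=O(\varepsilon)$ for all $u$, and $g_a'(u)=-\beta+O(\varepsilon^2)$ for $|u|\le1$.

The increments $\xi,\eta$ are bounded and $\mathbb E_\mu[\eta\mid s,a]=0$. Taylor expansion therefore gives

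$$e^{g_a(0)}=1+\beta\xi+\mathbb E_\mu\Big[\tfrac12(Y''+\beta^2)(\xi^2+\eta^2)+\chi_1(s')Y''+\chi_2(s')\beta^2\,\Big|\,s,a\Big]+O(\varepsilon^3).\tag{6}$$

In particular, $g_a(0)=\beta\xi+O(\varepsilon^2)$.

**Optimizing the action probabilities.** Let $S$ be the left side of the lemma's inequality, divided by $e^{Y_n(w)}$. Put

$$\Gamma_a(u)=e^{-u+g_a(u)}+(1+\beta)(e^u-1).$$

Since $1+\beta>0$, the constraint implies

$$S=\sum_a\pi^\star(a\mid s)\,e^{-u_a+g_a(u_a)}\ \ge\ \sum_a\pi^\star(a\mid s)\,\Gamma_a(u_a),\tag{7}$$

with equality when the constraint is tight.

For small $\varepsilon$, the function $\Gamma_a$ tends to infinity as $|u|\to\infty$. At any global minimizer,

$$2u=g_a(u)+\log(1-g_a'(u))-\log(1+\beta)=O\big(\varepsilon(1+|u|)\big),$$

so $u=O(\varepsilon)$. For $u=O(\varepsilon)$ we have $g_a(u)=g_a(0)-\beta u+O(\varepsilon^3)$, and hence

$$\Gamma_a(u)=e^{g_a(0)}-\beta\xi u+u^2+O(\varepsilon^3)=e^{g_a(0)}-\tfrac14\beta^2\xi^2+\big(u-\tfrac12\beta\xi\big)^2+O(\varepsilon^3).\tag{8}$$

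Applying (8) at a minimizer shows that $\Gamma_a(u)\ge e^{g_a(0)}-\frac14\beta^2\xi^2-O(\varepsilon^3)$ for every real $u$.

Insert this bound and (6) into (7), and use $\mathbb E_\mu[\xi\mid s]=0$. We obtain

$$S\ge1+\big(\alpha_1(s)+\mathbb E_\mu[\chi_1(s')\mid s]\big)Y''+\big(\alpha_2(s)+\mathbb E_\mu[\chi_2(s')\mid s]\big)\beta^2-O(\varepsilon^3).\tag{9}$$

By the Poisson equations, the two coefficients equal $\bar\alpha_i+\chi_i(s)$. Taking logarithms and comparing with (5) proves the lower bound.

For the particular $(u_a)$ in the lemma, (7) is an equality. Moreover,

$$u_a=\tfrac12\beta\xi-\log\mathbb E_\mu[e^{\beta\xi/2}\mid s]=\tfrac12\beta\xi+O(\varepsilon^2).$$

The square in (8) is then $O(\varepsilon^4)$. So (9) holds with equality up to $O(\varepsilon^3)$, which proves the upper bound. ∎

### A.4 The Case of Zero Variance

If $\sigma^2=0$, then (2) gives $\pi^\star(\tau)\asymp e^{-T\bar\ell}$ on the support of $\mu$. An episode under any policy $\pi$ matches an independent target $\tau\sim\mu$ with probability $\mathbb E_\mu[\pi^\star(\tau)L_\pi]\le Ce^{-T\bar\ell}$. By a union bound, $N_\tau>e^{T\bar\ell}/(2C)$ with probability at least $1/2$. Equation (1) now gives $\mathrm{OPT}_T\ge cR_T$, and Lemma 4.1 gives the matching upper bound. ∎

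## B Reward Schedules

### B.1 Proof of Lemma 5.2

Let $M$ bound $|\xi|+|\eta|$, and let $\delta=\min Q(s'\mid s,a)>0$. Choose a block length $m\ge2$ such that

$$mM^2(1-\delta)^{m-1}/\delta\le\sigma_e^2/8 .$$

We may assume $T\ge m$. Let $d=\lfloor T/m\rfloor$, and for $0\le j<d$ put

$$E_j=\eta_{jm},\qquad D_j=\sum_{t=jm}^{jm+m-1}(\xi_t+\eta_t),\qquad G_T=\Big\{\sum_{j<d}E_jD_j\ge\tfrac12d\sigma_e^2\Big\}.$$

**The set $G_T$ is typical.** Under $\mu$, the conditional mean of $E_jD_j$ given the trajectory up to $s_{jm}$ is $\mathbb E_\mu[\eta^2\mid s_{jm}]$. The chain $(s_{jm})_j$ has positive transition probabilities and stationary law $\nu$. The ergodic theorem and the law of large numbers for bounded martingale differences give $d^{-1}\sum_jE_jD_j\to\sigma_e^2$ in probability. Hence $\mu(G_T)\to1$.

**Conditioning on the block boundaries.** Now work under $\mu^\pi$ for a Markov policy $\pi$. Given $\Sigma=(s_0,s_m,\dots,s_{dm})$, the blocks are independent.

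Every one-step state transition has probability at least $\delta$. So for each state $z$, the function $\psi(x)=\Pr(s_{jm+m}=z\mid s_{jm+1}=x)$ is at least $\delta$ and has oscillation at most $(1-\delta)^{m-1}$. Also, $\mathbb E[E_j\mid s_{jm}]=0$ under every policy. Bayes' rule gives

$$\big|\mathbb E[E_j\mid s_{jm},\,s_{jm+m}=z]\big|=\frac{\big|\mathbb E[E_j\,\psi(s_{jm+1})\mid s_{jm}]\big|}{\mathbb E[\psi(s_{jm+1})\mid s_{jm}]}\le\frac{M(1-\delta)^{m-1}}\delta .$$

Since $|D_j|\le mM$, our choice of $m$ yields

$$\big|\mathbb E[E_j\mid\Sigma]\;\mathbb E[D_j\mid\Sigma]\big|\le\sigma_e^2/8.\tag{10}$$

**Two cases.** Suppose first that $\sum_j\mathbb E[E_jD_j\mid\Sigma]\le d\sigma_e^2/4$. Then Chebyshev's inequality gives $\Pr(G_T\mid\Sigma)=O(1/d)$.

Otherwise, (10) gives $\sum_j\mathrm{Cov}(E_j,D_j\mid\Sigma)\ge d\sigma_e^2/8$. By Cauchy–Schwarz,

$$V:=\sum_j\mathrm{Var}(D_j\mid\Sigma)\ge\frac{d\,\sigma_e^4}{64M^2}.$$

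Given $\Sigma$, the $D_j$ are independent and bounded by $mM$. By the Berry–Esseen theorem, the distribution function of their sum is within $O(mM/\sqrt V)$ of that of a normal law with the same mean and variance. The sum therefore lies in any given interval of bounded length with probability $O(1/\sqrt T)$. By (2), $X=T\bar\ell+\sum_jD_j+O(1)$, so the same holds for $X$.

In both cases, $\Pr(G_T\cap\{x\le X<x+1\}\mid\Sigma)=O(1/\sqrt T)$, uniformly in $\pi$, $x$ and $\Sigma$. Averaging over $\Sigma$ proves the lemma. ∎
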